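# Counting the Knots of the Log Concave NPMLE for Interval Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The log concave nonparametric maximum likelihood estimator (NPMLE) for interval censored data is computed by searching over log linear splines. For data with $u_t$ distinct end points, earlier results show that $2u_t-1$ knots, and in fact about $u_t$ knots, are enough. We prove that if the left end points are finite and the NPMLE exists, then $\max(2,\kappa)$ knots are enough, where $\kappa$ is the largest number of Turnbull intervals with pairwise disjoint closures. This number is at most the sample size $n$, and at most $u_t/2$ when every observation is censored. The bound is attained for every arrangement of end points. We then consider random current status data whose inspection density on $[0,1]$ is bounded away from zero and infinity. For every event time distribution, $n^{1/7}$ knots suffice with high probability, up to a power of $\log n$. The exponent $1/7$ is exact when the true density is log concave and its logarithm has a continuous negative second derivative on some subinterval of $(0,1)$.

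**Keywords** Interval Censored Data · Current Status Data · Log-Concave · NPMLE · Knots

## 1 Introduction

Log concavity allows an event time density to be estimated from interval censored data with no parametric family and no tuning parameter. The resulting optimization problem is infinite dimensional, and its solution need not be unique. Computation therefore rests on a structural fact: some solution is a log linear spline with finitely many knots.

Let $u_t$ be the number of distinct end points in the data. Anderson-Bergman and Yu [1, Theorem 1] showed that $2u_t-1$ knots are enough, with one knot at each end point and one between each pair of neighboring end points. The best bound that we know of is due to Dümbgen, Rufibach and Schuhmacher [4, Theorem 3.5]. They need fewer changes of slope than there are finite end points, which amounts to about $u_t$ knots. They also identify stretches on which the solution can be taken linear, and they allow only one change of slope strictly between the two neighbors of an end point. These restrictions still permit a knot at nearly every end point.

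Two questions remain. First, the unconstrained NPMLE places its mass on the Turnbull intervals [13], which can be far fewer than the end points, and one would like a comparable statement under log concavity. Second, it was noticed in [1] that computed solutions use very few of the available knots. A worst case bound cannot explain this. Results on the typical size of an NPMLE are known in other models, for example for the Grenander estimator [9] and for Gaussian mixtures, where Polyanskiy and Wu [11] call the phenomenon self-regularization.

In this paper we answer the first question, and we answer the second for current status data. Assume that the left end points are finite, and let $\kappa$ be the largest number of Turnbull intervals with pairwise disjoint closures. We show that any log concave density can be replaced by a spline with at most $\max(2,\kappa)$ knots without lowering the likelihood contribution of any observation. We also show that no smaller bound can be stated in terms of the end points. For current status data with an inspection density bounded above and below on $[0,1]$, we show that with high probability some NPMLE has at most $n^{1/7}(\log n)^{O(1)}$ knots, where the bounds of [1] and [4] are of order $n$. This holds for any event time distribution. A lower bound with the same power of $n$ holds for log concave densities whose logarithm is smooth and curved on part of $(0,1)$.

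Section 2 sets up the likelihood and records two lemmas. Section 3 contains the sharp bound for arbitrary data, and section 4 treats random current status data. Section 5 compares the bounds on examples, and section 6 lists open questions. The longer proofs are in the appendix.

## 2 Likelihood Function

The $i^{th}$ of $n$ event times is known to lie in the observation interval $[L_i,R_i]$. Throughout we assume $-\infty<L_i\le R_i\le\infty$. The observation is *exact* if $L_i=R_i$ and *censored* otherwise. We write a log concave density as $f=e^{\phi}$, with $\phi$ concave and upper semicontinuous, and we write $F$ for its distribution function. The log likelihood is

$$\ell(f)=\sum_{i=1}^n\log q_i(f),\qquad q_i(f)=\begin{cases}f(L_i),&L_i=R_i,\\ F(R_i)-F(L_i),&L_i<R_i.\end{cases}$$

An NPMLE is a maximizer of $\ell$ over log concave densities. One exists if and only if no exact time lies in every observation interval [4, Theorem 2.1]. An NPMLE has no mass to the left of $\min_i L_i$, since removing that mass and renormalizing would increase $\ell$.

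We call a log concave density a *spline with $K$ knots* $-\infty\le z_1<\dots<z_K\le\infty$ if it vanishes outside $[z_1,z_K]$, its logarithm is affine on each $(z_j,z_{j+1})$, and the slope changes at each of the *interior knots* $z_2,\dots,z_{K-1}$. As in [1], the two ends of the support are counted.

We use two standard facts. First, $f/(1-F)$ is nondecreasing, while $f/F$ and the mean residual life are nonincreasing [2]. Second, if $f$ takes its maximum $M$ at $x^*$, then

$$f(x)\le Me^{1-M|x-x^*|}.\tag{1}$$

Indeed, if $f(x)=Me^{-s}$, then integrating between $x^*$ and $x$ gives $1\ge M|x-x^*|\int_0^1e^{-sy}dy\ge M|x-x^*|/(1+s)$.

The first lemma is the usual optimality condition for log concave estimation [3], [5], applied to the imputed measure that appears in the EM algorithm of [4]. We need it for criteria slightly more general than $\ell$.

**Lemma 1** *Let $g$ be bounded and measurable, and let $\Psi$ be continuously differentiable on $(0,\infty)^n$ with positive partial derivatives. Suppose that $f$ maximizes $\int gf+\Psi(q_1(f),\dots,q_n(f))$ over the log concave densities with all $q_i>0$. Let $\omega_1,\dots,\omega_n$ be the partial derivatives of $\Psi$ at the maximizer, and put*

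$$\lambda=\int gf+\sum_i\omega_iq_i(f),\qquad D=g+\sum_{i\text{ censored}}\omega_i1_{[L_i,R_i)}-\lambda .$$

*Let $\nu$ be the signed measure with density $Df$ together with an atom of mass $\omega_iq_i(f)$ for each exact observation $L_i$. Then*

$$H(t):=\int(t-x)_+\,d\nu(x)=\int(x-t)_+\,d\nu(x)\ge0\quad\text{for all }t.$$

*Moreover, $H$ vanishes at the two ends $a<b$ of the support of $f$ (as a limit, at an infinite end), and at every point of $(a,b)$ that has no neighborhood on which $\phi$ is affine.*

*Proof* Let $v$ be a Lipschitz function such that $\phi+sv$ is concave for small $s>0$. By (1), we may differentiate the criterion along the densities proportional to $fe^{sv}$. The derivative at $s=0$ is $\int v\,d\nu$, so $\int v\,d\nu\le0$.

Taking $v=\pm1$ and $v=\pm x$ shows that $\nu$ has zero mass and zero first moment. Hence the two expressions for $H$ agree, and $H(a)=H(b)=0$. Taking $v(x)=-(t-x)_+$ gives $H(t)\ge0$.

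Finally, let $\mu$ be the restriction of the measure $-\phi''$ to a compact subinterval of $(a,b)$. The function $v(x)=\int(t-x)_+\,d\mu(t)$ is admissible, so $\int H\,d\mu\le0$. Since $H$ is continuous and nonnegative, it vanishes on the support of $\mu$. ∎

For an NPMLE we have $g=0$, $\omega_i=1/q_i(f)$ and $\lambda=n$. In this case

$$\nu=\sum_{i=1}^nP_i-nP,\tag{2}$$

where $P$ is the fitted distribution and $P_i$ is $P$ conditioned on the $i^{th}$ observation interval (a point mass for an exact observation).

**Lemma 2** *Suppose that $R_j<L_i$ for some $i,j$, and let $c\in\mathbb R$. The log concave densities with $\ell(f)\ge c$ satisfy a common bound $f(x)\le Ce^{-|x|/C}$. Every sequence of them has a subsequence $f_k$ converging in $L^1$ to a log concave density $f$ for which each $q_i(f)$ is at least $\limsup_k q_i(f_k)$. If the $f_k$ are splines with at most $K$ knots, then so is $f$.*

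*Proof* Every contribution is at most $\max(1,M)$. Put $2\Delta=L_i-R_j$. One of these two observation intervals is at distance at least $\Delta$ from the mode $x^*$, so (1) gives

$$c\le n\log\max(1,M)+1-M\Delta .$$

Thus $M$ is bounded above. All contributions are then bounded above, and hence also bounded away from zero. It follows that $f$ exceeds a fixed positive constant somewhere in the bounded set $[L_j,R_j]$. This bounds $M$ from below and, by (1), bounds $|x^*|$. The common bound now follows from (1).

The densities are unimodal and uniformly bounded, so Helly's theorem gives a subsequence converging everywhere. The limit is log concave, and the convergence holds in $L^1$ by domination. Passing to the upper semicontinuous version can only raise the limit, and only at the ends of its support. For splines, take a further subsequence along which the knots converge in $[-\infty,\infty]$. Between consecutive limiting knots, the limiting log density is affine or identically $-\infty$. ∎

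## 3 Solution Set

Let $\mathcal J$ be the family consisting of

- the points $\{L_i\}$ for the exact observations, and
- the intervals $[L_i,R_j]$ with $L_i<R_j$, where observations $i$ and $j$ are censored and may coincide.

Define $\kappa$ to be the largest number of pairwise disjoint members of $\mathcal J$.

The Turnbull intervals are the minimal nonempty intersections of observations, with a censored observation read as $(L_i,R_i]$. Their closures belong to $\mathcal J$, and every member of $\mathcal J$ contains such a closure. So $\kappa$ is also the largest number of Turnbull intervals with pairwise disjoint closures.

Let $n_T$ be the number of Turnbull intervals, $u_t$ the number of distinct values among the $L_i$ and $R_i$, and $u_e$ the number of distinct exact times. Disjoint members of $\mathcal J$ have different left end points, and each one uses either two of the $u_t$ values or one exact time. Therefore

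$$\kappa\le\min\left\{n,\ n_T,\ \left\lfloor\frac{u_t+u_e}{2}\right\rfloor\right\}.\tag{3}$$

**Theorem 1** *For every log concave density $f_*$ there is a spline $f$ with at most $\max(2,\kappa)$ knots such that $q_i(f)\ge q_i(f_*)$ for all $i$. In particular, if $f_*$ is an NPMLE, then $f$ is an NPMLE with the same contributions $q_1,\dots,q_n$.*

The idea is that knots are minima of $H$, and the data leave room for only $\kappa$ intervals on which $H$ is strictly convex. The obstacle is that $H$ can vanish on a whole interval, as happens when grouped data are fitted exactly. We remove this degeneracy by adding a suitable term $\int gf$ to the criterion.

*Proof* Delete the observations with $q_i(f_*)=0$. This cannot increase $\kappa$. If now $\kappa\le1$, the remaining observation intervals share a finite point $y$. For small $\epsilon$, the uniform density on $[y-\epsilon F_*(y),\,y+\epsilon(1-F_*(y))]$ has the required property, and it has two knots. We may therefore assume $\kappa\ge2$. Then $R_j<L_i$ for some $i,j$, so Lemma 2 applies.

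We first construct $g$. Select a member of $\mathcal J$ with the largest left end point, mark that end point, discard all members containing it, and repeat. The selected members are disjoint, and every member of $\mathcal J$ contains a marked point. So there are exactly $\kappa$ marked points $y_1<\dots<y_\kappa$, and they include all exact times.

No member of $\mathcal J$ lies inside $(y_j,y_{j+1})$. Hence there is a point $v_j\in(y_j,y_{j+1})$ such that the right end points in this interval are at most $v_j$ and the left end points in it are at least $v_j$. Likewise there is no right end point below $y_1$ and no left end point above $y_\kappa$. Put $v_0=-\infty$ and $v_\kappa=\infty$. Then $(v_{j-1},y_j)$ contains no right end point and $(y_j,v_j)$ contains no left end point. Choose $g:\mathbb R\to[0,1]$ strictly increasing on each $(v_{j-1},y_j)$ and strictly decreasing on each $(y_j,v_j)$.

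For a positive integer $k$, consider the criterion

$$\int gf-\sum_{i=1}^n\left(\frac{q_i(f_*)}{q_i(f)}\right)^k .$$

Its value at $f_*$ is at least $-n$, and every $f$ with value at least $-n$ satisfies

$$q_i(f)\ge(n+1)^{-1/k}q_i(f_*)\quad\text{for all }i.\tag{4}$$

By Lemma 2, the criterion has a maximizer $f_k$. Let $D$, $\nu$, $H$, $a$ and $b$ be as in Lemma 1. By the choice of $g$, the function $D$ is strictly increasing on each $(v_{j-1},y_j)$ and strictly decreasing on each $(y_j,v_j)$. Consequently the closure $S_j$, in $[-\infty,\infty]$, of

$$\{y_j\}\cup\{x\in(v_{j-1},v_j):D(x)>0\}$$

is an interval. We have $D>0$ almost everywhere on $S_j$. Outside $\bigcup_jS_j$, we have $D<0$ almost everywhere and $\nu$ has no atoms. Recall that $H''=\nu$ and $H\ge0$.

Every zero $z\in[a,b]$ of $H$ lies in some $S_j$. Otherwise $H$ is concave near $z$. If $z$ is finite, this concave function has a minimum at $z$, so it vanishes near $z$. If $z$ is infinite, the same conclusion holds, because a nonnegative concave function on a half line with limit zero at infinity is zero. Either case contradicts $Df_k<0$ almost everywhere on the part of $(a,b)$ near $z$.

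Each $S_j$ contains at most one such zero. Between two of them $H$ would be convex and nonnegative, and hence zero, which contradicts $Df_k>0$.

So $H$ has at most $\kappa$ zeros in $[a,b]$. By Lemma 1, $f_k$ is a spline with at most $\kappa$ knots. Now let $k\to\infty$. By (4) and Lemma 2, a subsequence converges to a spline $f$ with at most $\kappa$ knots and $q_i(f)\ge q_i(f_*)$ for all $i$. If $f_*$ maximizes $\ell$, none of these inequalities can be strict. ∎

The factor $1/2$ in (3) reflects the fact that a free knot carries two parameters. The same saving is classical for principal representations in moment problems [10]. Eskenazis, Nayar and Tkocz [7] obtained it for power moments of log concave functions, sharpening in that case the general localization theorem of Fradelizi and Guédon [8]. Indicators of intervals do not form a Chebyshev system, and our proof does not use these results.

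The bound of Theorem 1 is attained for every arrangement of the end points. Since every spline has at least two knots, only $\kappa\ge2$ needs to be considered.

**Theorem 2** *Any data set with $\kappa\ge2$ can be enlarged, by adding copies of its own Turnbull intervals as observations, so that every spline NPMLE has at least $\kappa$ knots. The enlargement does not change the sets of left end points, right end points, exact times or Turnbull intervals.*

The proof is in section 7.1. It follows that the last bound in (3) is also the best possible for each pair $u_e\le u_t$ with $u_t+u_e\ge4$. Apply Theorem 2 to $u_e$ points and $\lfloor(u_t-u_e)/2\rfloor$ bounded intervals, all disjoint. If $u_t-u_e$ is odd, first add one interval starting at the largest end point.

## 4 Current Status Data

Theorem 2 uses very unbalanced multiplicities. Random current status data need far fewer knots.

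Let the event times $T_1,\dots,T_n$ be independent with distribution function $F_0$ on $[0,\infty)$. Let the inspection times $t_1,\dots,t_n$ be independent of each other and of the $T_i$, with a common density $\rho$ on $[0,1]$. Put $\delta_i=1\{T_i\le t_i\}$. We observe $[0,t_i]$ if $\delta_i=1$ and $[t_i,\infty]$ if $\delta_i=0$. An NPMLE exists almost surely. Let $K_n$ be the smallest number of knots of a spline NPMLE.

**Theorem 3** *Suppose that $1/A\le\rho\le A$ on $[0,1]$ for a constant $A$.*

*(a) There is an absolute constant $c_0$ such that, for all $n\ge n_0(A)$ and every $F_0$,*

$$\Pr\left(K_n\le n^{1/7}(\log n)^{c_0}\right)\ge1-\frac1n .$$

*(b) Suppose that $F_0$ has a log concave density whose logarithm has a continuous, strictly negative second derivative on some nondegenerate subinterval of $(0,1)$. Then there is $c>0$, depending on $F_0$ and $A$, such that*

$$\Pr\left(K_n\ge c\,(n/\log n)^{1/7}\right)\to1 .$$

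The proofs are in sections 7.2 and 7.3. Part (a) does not require the model to be correct, and $F_0$ may have atoms. The proof gives $c_0=162$, which we have not tried to optimize. The result identifies the power of $n$, and it is not a usable numerical bound at practical sample sizes.

Here is an outline of part (a). On a typical interval of length $h$, the fitted distribution function is within about $h^3$ of a three parameter family. The noise level on such an interval is $(nh)^{-1/2}$. Below the scale $h=n^{-1/7}$, the fit can therefore be treated as parametric. Each knot then requires a local minimum of a random function to be very close to zero, and this is unlikely to happen many times.

## 5 Illustrative Examples

Table 1 compares the bounds in three settings.

| Data | [1] | [4] | This paper |
|---|---|---|---|
| $n\ge2$ bounded intervals with distinct end points | $4n-1$ | about $2n$ | $\max(2,n_T)\le n$ |
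| $k\ge3$ adjacent bins, all occupied | $2k+1$ | about $k$ | $\lceil k/2\rceil$ |
| Current status data as in Theorem 3 | about $2n$ | about $n$ | $n^{1/7}(\log n)^{O(1)}$ with high probability |

Table 1: Numbers of knots that are sufficient to maximize the likelihood

The tooth emergence data analyzed in [1] have 65 unique times and no exact observations. The bound of [1] allows 129 knots, while Theorem 1 shows that 33 are enough.

## 6 Future Work

Theorem 3 leaves a logarithmic gap, and we expect $K_n$ to be of exact order $n^{1/7}$ for smooth densities with curved logarithm. We have not proved an analogue for two or more inspections per subject. In that setting a jump of $D$ depends on the fit at two different times, so our local argument does not apply directly.

Theorem 1 reduces the maximization to a family with at most $2\kappa-1$ free parameters when $\kappa\ge2$. The reduced problem is still not concave. The question of mixture uniqueness raised in [1] is also not settled by our results.

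## 7 Appendix

### 7.1 Proof of Theorem 2

Let $J_j=[l_j,r_j]$, $1\le j\le\kappa$, be disjoint closures of Turnbull intervals, listed from left to right. Let $1=b_1=b_2\le b_3\le\dots\le b_\kappa$ be powers of two, to be chosen below. Add $nb_\kappa/b_j$ copies of $J_j$ for each $j$, and let $N$ be the new sample size. The added copies of $J_j$ make up a proportion between $1/((\kappa+1)b_j)$ and $1/b_j$ of the sample. The original observations make up a proportion at most $1/b_\kappa$.

Let $f=e^\phi$ be any NPMLE for the enlarged data, with maximum $M$. Below, $C$ denotes constants that depend on the original data but not on the $b_j$.

Comparison with the standard normal density gives $\ell(f)/N\ge-C$. With $2\Delta=l_2-r_1$, inequality (1) gives

$$\ell(f)/N\le\log\max(1,M)+1-\frac{M\Delta}{\kappa+1}.$$

So $M\le C$, all contributions are at most $C$, and the contribution of $J_j$ is at least $e^{-Cb_j}$. Applying Lemma 2 to the two observations $J_1,J_2$ gives $f(x)\le Ce^{-|x|/C}$. Each $J_j$ therefore contains a point $\xi_j$ with $\phi(\xi_j)\ge-Cb_j$. For a nondegenerate $J_j$, this follows from $\int_{J_j}f\le\sup_{J_j}\sqrt f\,\int\sqrt f$.

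For $j<\kappa$, let $c_j$ be the midpoint of the gap $(r_j,l_{j+1})$, and put $\sigma_j=-\phi'(c_j+)$. By concavity, $-Cb_{j+1}\le\phi\le C$ on this gap. Hence

$$\sigma_j\le Cb_{j+1}.\tag{5}$$

For a lower bound, we use (2) and $H(r_j)\ge0$:

$$\int(x-r_j)_+f(x)\,dx\le\frac1N\sum_{i=1}^N\int(x-r_j)_+\,dP_i(x)\le\frac{C}{b_{j+1}}.$$

To justify the last step, note that the added copies of $J_1,\dots,J_j$ contribute zero, and the other observations have total proportion at most $\kappa/b_{j+1}$. Each of these contributes at most $C$. This is clear for a bounded observation. For a right censored one, the mean residual life at $L_i$ is at most its value at the smallest left end point. That value is at most $C$, by the bound on $f$ and the absence of mass further left.

On $[\xi_1,c_j]$ all slopes of $\phi$ are at least $-\sigma_j$, so $\phi\ge-C-C(\sigma_j)_+$ there. Restricting the integral on the left to $[r_j,c_j]$, we obtain

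$$(\sigma_j)_+\ge C^{-1}\log b_{j+1}-C.\tag{6}$$

Fix one $C$ for which (5) and (6) both hold. Choose $b_3,\dots,b_\kappa$ successively so that $C^{-1}\log b_{j+1}-C>Cb_j$ for $j\ge2$. Then $\sigma_1<\dots<\sigma_{\kappa-1}$. A spline with $\kappa-1$ different slopes has at least $\kappa$ knots. ∎

### 7.2 Proof of Theorem 3(a)

In this section, constants and the symbols $\lesssim$ and $O(\cdot)$ depend only on $A$, and $n$ is large in terms of $A$. Put $\eta=n^{-1/7}$. Almost surely, the inspection times are distinct and avoid the finitely many deterministic division points used below.

For an interval $I$ and $d\in\{0,1\}$, let $N_d(I)$ be the number of subjects with $t_i\in I$ and $\delta_i=d$, and put $N=N_0+N_1$. There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which

$$|N_d(I)-\mathrm EN_d(I)|\lesssim\sqrt{\mathrm EN_d(I)\log n}+\log n\quad\text{for all }I\text{ and }d.\tag{7}$$

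For intervals with end points in $n^{-1}\mathbb Z\cap[0,1]$, this follows from Bernstein's inequality and a union bound. Any other interval is handled by rounding its end points inward and outward, which changes the means by $O(1)$.

Let $\hat f=e^{\hat\phi}$ be a spline NPMLE with $K_n$ knots, and let $D$ and $H$ be as in Lemma 1. In the rest of this section, "knot" means interior knot. We have $\hat F(0)=0$. On $(0,\infty)$, $D$ is a step function whose jump at $t_i$ is

$$\frac{1-\delta_i}{1-\hat F(t_i)}-\frac{\delta_i}{\hat F(t_i)},\tag{8}$$

where a term with zero numerator is zero. The function $H$ is continuously differentiable and nonnegative, with $H''=D\hat f$. So $H=H'=0$ at every knot.

**Step 1: counting knots by observations.** Let $z<z'$ be knots with at least two further knots between them. We claim that $(z,z')$ contains inspection times with both outcomes.

Suppose first that it contains no inspection time. On $[z,z']$, $\hat\phi$ lies between its chord and the tent formed by its one sided tangents at $z+$ and $z'-$. As in [1], lower the apex of the tent until its exponential has the same integral as $\hat f$ over $[z,z']$. Substituting this function for $\hat\phi$ preserves concavity and the likelihood. It also reduces the number of knots, which is a contradiction.

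So $D$ jumps in $(z,z')$. Since $H=H'=0$ at both ends, $\int_z^{z'}(x-c)D\hat f\,dx=0$ for every $c$. If $D$ were monotone on $(z,z')$, we could choose $c$ so that the integrand has one sign, forcing $D=0$ almost everywhere on this interval. Thus $D$ jumps in both directions, and the claim follows from (8). In particular,

$$\text{any interval }I\text{ contains at most }3\min(N_0(I),N_1(I))+3\text{ knots.}\tag{9}$$

At a knot $z$, equation (2) and $H'(z)=0$ give $n\hat F(z)\ge N_1([0,z])$ and $n(1-\hat F(z))\ge N_0([z,\infty))$. By the claim, all knots except the first three and the last three lie in

$$U=\{x\in[0,1]:1/n\le\hat F(x)\le1-1/n\}.$$

We may assume that $U$ is nonempty, so that $M=\max\hat f\ge1/n$. The monotonicity of $\hat f/\hat F$ and $\hat f/(1-\hat F)$ gives $\hat f\ge M\min(\hat F,1-\hat F)$. Hence on $U$ we have $\hat f\ge n^{-2}$, and $\hat\phi$ oscillates by at most $\log n$.

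**Step 2: blocks and templates.** A *block* is a nondegenerate interval $J=[x_0,x_0']\subset U$ with end points in $n^{-1}\mathbb Z$ such that

- $|J|\le\eta$;
- each of $\hat\phi$, $\log\hat F$, $\log(1-\hat F)$, $\log F_0$ and $\log(1-F_0)$ is finite and oscillates by at most $\eta$ on $J$;
- $\hat\phi$ is within $\eta^2$ of its chord on $J$.

We claim that, on $\mathcal E$, $U$ is covered by $O(\eta^{-1}\log^2n)$ intervals, each of which is a block or contains $O(\log n)$ knots.

By (7) and (9), an interval of length at most $2/n$ contains $O(\log n)$ knots. So do the two intervals $\{F_0<1/n\}$ and $\{F_0>1-1/n\}$.

Cut $U$ dyadically from its midpoint toward both ends, until the end pieces have length at most $1/n$. This gives $O(\log n)$ other pieces. If such a piece has length $w$, it is at distance at least $w$ from both ends of $U$, so $|\hat\phi'|\le(\log n)/w$ on it. With $k=\lceil\eta^{-1}\log n\rceil$, cut it into $O(k)$ parts of length at most $w/k$, inside each of which $\hat\phi'$ varies by at most $(\log n)/(wk)$. These parts satisfy the conditions on the length and on $\hat\phi$.

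Where $1/n\le F_0\le1-1/n$ in $U$, the other four functions are monotone and oscillate by at most $\log n$. They require $O(\eta^{-1}\log n)$ further cuts. Finally, trim each part longer than $2/n$ to a closed grid interval in its interior, leaving two ends of length at most $1/n$. This proves the claim.

It remains to bound the number of knots in a block $J$. Round $\hat F(x_0)$, $\hat\phi(x_0)$ and $\hat\phi(x_0')$ to multiples of $n^{-2}$. Let $\pi$ be the first rounded value, and let $f$ be the function on $J$ whose logarithm interpolates the other two linearly. Put $F(x)=\pi+\int_{x_0}^xf$. We call $(J,F)$ the *template* of the block. Since $\hat F(x_0')-\hat F(x_0)\lesssim\eta\min(\hat F,1-\hat F)$ on $J$, we have there

$$\frac{\hat f}{f}=1+O(\eta^2),\qquad\frac{\hat F}{F}=1+O(\eta^3),\qquad\frac{1-\hat F}{1-F}=1+O(\eta^3).\tag{10}$$

Since $|J|\ge1/n$, we also have $n^{-2}\le\hat f\le2n$ on $J$. So there are $O(n^8\log^2n)$ choices for the two end points and the three rounded values. All templates therefore belong to a deterministic list of at most $n^9$ pairs $(J,F)$. We keep in the list only those pairs for which $|J|\le\eta$, the two block conditions on $F_0$ hold, and each of $f$, $F$ and $1-F$ is positive and varies by a factor of at most 2 on $J$.

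For a pair in the list, put $p=F_0(x_0)$ and $\gamma=\pi(1-\pi)$. Then

$$|F_0-p|\lesssim\eta\,p(1-p)\quad\text{on }J.\tag{11}$$

**Step 3: subdividing a block.** Fix a pair in the list. We subdivide $J$ deterministically in levels, starting from $J$ itself. Suppose that the current level consists of $s$ closed intervals of equal length $h$, and put $m=np(1-p)h$. If $m<2\log^2n$, this level is the last. Otherwise cut each interval into

$$B=\min\left\{\lfloor s^{1/32}\rfloor+1,\ \lfloor m/\log^2n\rfloor\right\}$$

equal closed *windows*, which form the next level. At every level but the last,

$$2\le B\le2s^{1/32},\qquad m/B\ge\log^2n,\qquad s\le sm\le n^{6/7}.\tag{12}$$

In particular, $\eta B\to0$ uniformly. If the second term attains the minimum, the next level is the last. Otherwise $s$ is replaced by at least $\max(2,s^{33/32})$. So there are at most $33\log\log n$ levels.

For an interval $I=[x_1,x_1+h]$ at any level but the last, define for $x\in I$

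$$Y_I(x)=\frac{\gamma}{f(x_0)}\sum_{x_1<t_i\le x}\left(\frac{1-\delta_i}{1-F(t_i)}-\frac{\delta_i}{F(t_i)}\right)\Gamma(x,t_i),\qquad\Gamma(x,t)=\int_t^x(x-y)f(y)\,dy.$$

This function involves only the fixed template and the observations inside $I$. Let $\mathcal Q$ be the three dimensional space of functions on $I$ whose second derivative is a constant multiple of $f$. Put

$$\beta=C_1h^2B\sqrt m\,s^{-1/4},$$

where the constant $C_1$ is fixed by the next lemma. Call a set of windows of $I$ *separated* if their positions differ pairwise by at least 3.

**Lemma 3** *Suppose that $\mathcal E$ holds, that $(J,F)$ is the template of a block, and that at least ten windows of $I$ contain knots. If $C_1$ is large enough, there is $Q\in\mathcal Q$ such that $|\gamma H/f(x_0)-Y_I-Q|\le\beta$ on $I$.*

*Proof* Put $\Lambda=\eta m+\sqrt{m\log n}$ and $G=|\pi-p|nh$. Note that $1\le\Lambda\lesssim m$. For a subinterval $I'$ of $I$,

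$$\sum_{t_i\in I'}(\delta_i-p)=(1-p)N_1(I')-pN_0(I').$$

By (7), (11) and (12), this sum is $O(\Lambda)$. In the same way, $\sum_{t_i\in I}|\delta_i-p|\lesssim m$ and $N(I)\lesssim nh$.

By (8), the jump of $\gamma D$ at $t_i\in I$ is $(\pi-\delta_i)(1+O(\eta))$. So the total variation $V$ of $\gamma D$ on $I$ is $O(G+m)$, and for $x<x'$ in $I$,

$$\gamma D(x')-\gamma D(x)=(\pi-p)N((x,x'])+O(\Lambda+\eta G).\tag{13}$$

Choose knots $z_1<z_2<z_3<z_4$ in separated windows. The integral of $D\hat f$ vanishes over $[z_1,z_2]$ and over $[z_3,z_4]$, and the jumps of $\gamma D$ have size at most 2. Hence each of these two intervals contains a point at which $|\gamma D|\le2$. The two points are at least $h/B$ apart, so the number of inspection times between them is $\gtrsim nh/B$, by (7) and (12).

Applying (13) to these points gives $G/B\lesssim\Lambda+\eta G$. Since $\eta B\to0$, we get $G\lesssim B\Lambda$. It follows that

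$$\sup_I|\gamma D|\lesssim B\Lambda,\qquad V\lesssim Bm.$$

Let $D_F(x)$ be the sum of the jumps (8) over $x_1<t_i\le x$, with $F$ in place of $\hat F$. Then $Y_I''=\gamma D_Ff/f(x_0)$. Choose $Q$ with $Q''=\gamma D(x_1)f/f(x_0)$ so that $\gamma H/f(x_0)-Y_I-Q$ and its derivative vanish at $x_1$. The second derivative of this difference is

$$\frac{\gamma}{f(x_0)}\left[(\hat f-f)D+f\,\bigl(D-D(x_1)-D_F\bigr)\right].$$

By (10), its absolute value is

$$\lesssim\eta^2\sup_I|\gamma D|+\eta^3V\lesssim B\sqrt m\left(\eta^3\sqrt m+\eta^2\sqrt{\log n}\right).$$

By (12), $\eta^3\sqrt m\le s^{-1/2}$ and $\eta^2\sqrt{\log n}\le n^{-3/14}\le s^{-1/4}$. Integrating twice proves the lemma. ∎

Let $X_I$ be the largest number of separated windows $W$ of $I$ for which a single $Q\in\mathcal Q$ satisfies

$$\left|\min_W\,(Y_I+Q)\right|\le\beta.\tag{14}$$

On a window containing a knot, the minimum of $H$ is zero. Also, any set of windows has a separated subset containing at least a third of them. So on $\mathcal E$, for the template of a block, Lemma 3 shows that

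$$\text{at most }\max(9,3X_I)\text{ windows of }I\text{ contain knots.}\tag{15}$$

**Step 4: many minima near zero are unlikely.** The next lemma rests on an anticoncentration argument for monotone functions of independent variables, in the spirit of the Littlewood–Offord inequality [6].

**Lemma 4** *For each pair in the list and each level but the last, with the sum running over the intervals of that level,*

$$\Pr\left(\mathcal E\text{ holds and }\sum_I(X_I-38)_+>11\log n\right)\lesssim n^{-11}.$$

*Proof* Put $d=1$ if $\pi\le1/2$, and $d=0$ otherwise. Call a subject *movable* if $t_i\in J$ and $\delta_i=d$. Condition on all the $\delta_i$, on which subjects are movable, on the inspection times of the other subjects, and on the window containing each movable time.

The movable times are then independent. Each has a density on its window proportional to $\rho F_0$ if $d=1$, and to $\rho(1-F_0)$ if $d=0$. This density lies between two positive constant multiples of $B/h$. The variables $X_I$ are conditionally independent as well. On $\mathcal E$, every window contains $\gtrsim m/B$ movable times. This last property is determined by the conditioning, so it suffices to bound conditional probabilities when it holds.

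Fix $I$ and separated windows $W_1,\dots,W_r$, listed from left to right, with $r\ge4$. We bound the probability that some $Q$ satisfies (14) on all of them.

Suppose that $Q$ and $\tilde Q$ both satisfy (14) on $W_1,W_2,W_3$, and put $R=Q-\tilde Q$. On each of these windows, $R\le2\beta$ at a minimizer of $Y_I+Q$, and $R\ge-2\beta$ at a minimizer of $Y_I+\tilde Q$. So $|R|\le2\beta$ at three points with mutual distances at least $h/B$. Taking divided differences gives a point where $|R'|\lesssim\beta B/h$ and a point where $|R''|\lesssim\beta B^2/h^2$. The latter bound holds throughout $I$, because $R''$ is a multiple of $f$. Therefore $\sup_I|R|\lesssim B^2\beta$.

Reveal the movable times up to the right end of $W_3$. They determine which $Q$ satisfy (14) on the first three windows. If there is such a $Q$, fix one and call it $Q_0$. The event under study then implies

$$\left|\min_{W_j}\,(Y_I+Q_0)\right|\le CB^2\beta,\qquad j=4,\dots,r.\tag{16}$$

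Fix $j\ge4$, and let $W'$ be the window two places to the left of $W_j$. It lies to the right of $W_{j-1}$, so the times in $W'$ affect neither $Q_0$ nor the earlier conditions in (16). Condition on everything except the $k\gtrsim m/B$ movable times in $W'$.

For $t\in W'$ and $x\in W_j$, we have $x-t\ge h/B$ and $\partial_t\Gamma(x,t)=-(x-t)f(t)$. Also

$$0\le\Gamma(x,t)\le(x-t)(F(x)-F(t))\le\tfrac12(x-t)(1-F(t)).$$

Hence

$$\partial_t\frac{\Gamma(x,t)}{F(t)}\le-\frac{(x-t)f(t)}{F(t)},\qquad\partial_t\frac{\Gamma(x,t)}{1-F(t)}\le-\frac{(x-t)f(t)}{2(1-F(t))}.$$

By the choice of $d$, we have $\gamma/F\ge1/4$ if $d=1$, and $\gamma/(1-F)\ge1/4$ if $d=0$. Thus shifting one movable time by a distance $\tau$ within $W'$, to the right if $d=1$ and to the left if $d=0$, raises $Y_I$ by at least $\tau h/(16B)$ everywhere on $W_j$.

Write the $k$ times as $\psi(Z_1),\dots,\psi(Z_k)$. Here the $Z_i$ are independent standard normal variables, and $\psi$ is the quantile transformation, oriented so that increasing $Z_i$ raises $Y_I$. The bound on the density gives $|\psi(z)-\psi(z')|\gtrsim(h/B)|z-z'|$ for $z,z'\in[-1,1]$.

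Decompose $Z=Z^\perp+\theta\,(1,\dots,1)/\sqrt k$, where $\theta$ is standard normal and independent of $Z^\perp$. For fixed $Z^\perp$, let $\Phi(\theta)$ be the minimum in (16). Let $\mathcal G$ be the set of $\theta$ for which at least half of the $Z_i$ lie in $[-1,1]$. Adding the effects of the $k$ shifts gives, for $\theta<\theta'$,

$$\Phi(\theta')-\Phi(\theta)\gtrsim(h/B)^2\sqrt k\ \bigl|\mathcal G\cap[\theta,\theta']\bigr|.$$

So the set of $\theta\in\mathcal G$ with $|\Phi(\theta)|\le CB^2\beta$ has Lebesgue measure $\lesssim B^4\beta/(h^2\sqrt k)$. By Hoeffding's inequality, $\Pr(\theta\notin\mathcal G)\le e^{-ck}$. Using (12), the conditional probability of the $j^{th}$ condition in (16) is therefore

$$\lesssim B^{11/2}s^{-1/4}+e^{-c\log^2n}\lesssim s^{-1/16}.$$

Multiplying over $j$ and summing over the choices of windows, we obtain

$$\Pr(X_I\ge r)\le\binom Br\left(Cs^{-1/16}\right)^{r-3}\le\frac{(2C)^r}{r!}\,s^{(6-r)/32},$$

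with $C\ge1$. For $r\ge38$ the last factor is at most $1/s$. Thus $\mathrm E\exp\{(X_I-38)_+\}\le1+O(1/s)$. The level has $s$ intervals, so independence gives $\mathrm E\exp\{\sum_I(X_I-38)_+\}\lesssim1$. Markov's inequality completes the proof. ∎

**Step 5: conclusion.** Take a union bound over the list and over the levels. With probability at least $1-1/n$, $\mathcal E$ holds and every sum in Lemma 4 is at most $11\log n$. Assume this event.

Consider any block with its template, and let $a_k$ be the number of intervals at level $k$ that contain knots. Then $a_0\le1$, and (15) gives

$$a_{k+1}\le114\,a_k+33\log n.$$

At the last level, the number of intervals containing knots is thus $\lesssim114^{33\log\log n}\log n$. Each of them has $m<2\log^2n$, so $\min(N_0,N_1)\lesssim\log^2n$ on it by (7). By (9), it contains $O(\log^2n)$ knots. Summing over the cover from Step 2,

$$K_n\lesssim n^{1/7}(\log n)^{5+33\log114}.$$

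Since $5+33\log114<162$, this proves part (a). ∎

### 7.3 Proof of Theorem 3(b)

We compare the estimation error of splines with few knots to their approximation error, as is done for Gaussian mixtures in [11, Remark 1]. Constants may now depend on $F_0$ as well as $A$, but not on $c$. Put $K=\lfloor c(n/\log n)^{1/7}\rfloor$ and $p_i=F_0(t_i)$, and write the true density as $f_0=e^{\phi_0}$.

**Estimation error.** Condition on the inspection times. To a spline $f$ with at most $K$ knots, associate the vector with entries $a_i=\lfloor nF(t_i)\rfloor/n$. We claim that there are at most $n^{CK}$ such vectors.

The knots split the ordered inspection times into runs in at most $(n+1)^K$ ways. On each run, $F$ is $0$, $1$, or of the form $\alpha_0+\int_0^xe^{\alpha_1+\alpha_2y}dy$. The derivative of a difference of two functions of the last form changes sign at most once, so the difference cannot alternate strictly in sign at four points. Their subgraphs therefore shatter no four points. By Sauer's lemma [12], they cut at most $(k+1)^3$ subsets from any $k$ points. Applying this to the points $(t_i,j/n)$, $0\le j\le n$, in each run proves the claim.

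For a fixed vector, put $\bar q_i=\delta_i(a_i+1/n)+(1-\delta_i)(1-a_i)$. Then $q_i(f)\le\bar q_i$ for every spline with this vector. Markov's inequality, applied to the square root of the product, gives

$$\Pr\left(\prod_i\frac{\bar q_i}{q_i(f_0)}\ge1\right)\le\prod_i\left(\sqrt{p_i(a_i+1/n)}+\sqrt{(1-p_i)(1-a_i)}\right)\le\exp\left(\frac12-\frac18\sum_i(a_i-p_i)^2\right).$$

By a union bound over the vectors, with probability tending to one, every spline with at most $K$ knots and $\ell(f)\ge\ell(f_0)$ satisfies

$$\sum_i(F(t_i)-F_0(t_i))^2\lesssim K\log n.\tag{17}$$

**Approximation error.** Take a nondegenerate compact subinterval of $(0,1)$ on which $f_0$ and $-\phi_0''$ are bounded away from zero. Cut it into $2K$ equal intervals, of length $h\asymp1/K$. For any spline $f$ with at most $K$ knots, at least $K$ of these have no knot in their interior. Cut one such interval into eleven equal open parts. We claim that, for a small constant $\epsilon>0$, $|F-F_0|>\epsilon h^3$ throughout at least one part.

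Otherwise choose a point with $|F-F_0|\le\epsilon h^3$ in each of the six odd numbered parts. Group these into three consecutive pairs, and apply the mean value theorem to each pair. This gives three points, with mutual distances at least $h/11$, at which $|f-f_0|\le22\epsilon h^2$. For small $\epsilon$, $f$ is positive at these points, so $\phi$ is affine on the interval, and $|\phi-\phi_0|\lesssim\epsilon h^2$ at the three points. The second divided difference of $\phi_0$ at these points is then $O(\epsilon)$. For small $\epsilon$, this contradicts the bound on $\phi_0''$.

On the event $\mathcal E$ of (7), every part contains $\gtrsim nh$ inspection times. Hence every spline with at most $K$ knots satisfies

$$\sum_i(F(t_i)-F_0(t_i))^2\gtrsim K\cdot nh\cdot h^6\gtrsim nK^{-6}.\tag{18}$$

Since $f_0$ is log concave, an NPMLE has $\ell(f)\ge\ell(f_0)$. If it were a spline with at most $K$ knots, then (17) and (18) would give $K^7\gtrsim n/\log n$. This is false when $c$ is small enough. Thus $K_n>K$ with probability tending to one. ∎
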